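# Optimal Pass Complexity for Non-convex Compositional Optimization with Private Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for two-way partial AUC (TPAUC) maximization attach a private scalar to each of $n$ positive examples and optimize these scalars together with a shared model. On the general weakly convex problem of this form, the STACO2 algorithm of Zhou et al. (2025) reaches an $\epsilon$-stationary point in $O(\epsilon^{-4}+\sigma^2\epsilon^{-6})$ passes over the blocks, where $\sigma^2$ is the variance of an inner mini-batch. We study how far this can be lowered.

We prove that every randomized algorithm needs $\tilde\Omega(\epsilon^{-1}+\sigma^2\epsilon^{-2})$ passes, even for smooth functions of one shared and one private scalar. We then give an algorithm that attains this bound in every dimension for $n\ge\epsilon^{-4}$, provided the oracle is exact or the outer functions are smooth. For non-smooth outer functions with noise and $n\ge\epsilon^{-6}$, it uses $\tilde O(\epsilon^{-4/3}+\sigma^2\epsilon^{-8/3})$ passes, and a variant meets the lower bound under a clipped stationarity criterion.

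## 1 Introduction

TPAUC evaluates a classifier on the part of the ROC curve where the true positive rate is high and the false positive rate is low. Its surrogate loss depends on ranks. The usual way to remove the ranks is to give each positive example its own threshold (Zhu et al., 2022). This led Zhou et al. (2025) to the problem

$$
\min_{u\in\mathbb R^d,\ s\in\mathbb R^n}\ F(u,s):=\frac1n\sum_{i=1}^n f_i\big(g_i(u,s_i)\big),\tag{1}
$$

where $f_i$ is convex and $g_i$ is weakly convex and observed with noise. We call $u$ the *shared* variable and $s_i$ the *private* coordinate of block $i$. A *call* evaluates one block on one inner mini-batch, and a *pass* is $n$ calls.

Their algorithm STACO2 updates sampled primal and dual coordinates. Their Theorem 4.5 bounds its cost by $O(\epsilon^{-4}+\sigma^2\epsilon^{-6})$ passes. The first term remains however large the inner mini-batch is.

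Neither kind of variable explains this term alone. Suppose the oracle is exact. Without private coordinates, the stochastic subgradient method needs $O(\epsilon^{-4})$ calls for any $n$ (Davis & Drusvyatskiy, 2019), which is less than one pass when $n$ is large. Without the shared variable, each block is a one-dimensional problem, solvable in logarithmically many calls (Chewi et al., 2023; Liu, 2026). One might therefore expect logarithmically many passes to suffice for (1). We show that the correct number is $\tilde\Theta(1/\epsilon)$.

**Table 1.** Passes needed for problem (1), with logarithmic factors omitted.

| Result | Setting | Range of $n$ | Passes |
|---|---|---|---|
| STACO2 (Zhou et al., 2025) | general | all | $\epsilon^{-4}+\sigma^2\epsilon^{-6}$ |
| Gradient descent | smooth $f_i,g_i$; $\sigma=0$ | all | $\epsilon^{-2}$ |
| **Lower bound**, Theorem 4.3 | smooth $f_i,g_i$; $d=1$ | $n\ge96$ | $\epsilon^{-1}+\sigma^2\epsilon^{-2}$ |
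| Theorem 4.4(a) | $\sigma=0$ | $n\ge\epsilon^{-4}$ | $\epsilon^{-1}$ |
| Theorem 4.4(b) | smooth $f_i$ | $n\ge\epsilon^{-4}$ | $\epsilon^{-1}+\sigma^2\epsilon^{-2}$ |
| Theorem 4.4(c) | general | $n\ge\epsilon^{-6}$ | $\epsilon^{-4/3}+\sigma^2\epsilon^{-8/3}$ |

Our contributions are as follows.

- We prove a lower bound of $\Omega(n/(\epsilon\log^2(1/\epsilon)))$ exact calls, with no restriction on how blocks or query points are chosen. In the hard instance, each private coordinate is easy to make stationary. The shared derivative, however, cancels only after a hidden well has been found in a constant fraction of the blocks.
- We give an algorithm with matching cost. It merges proximal steps as a binary counter merges bits. The current value of a private coordinate can then be computed by $O(\log(1/\epsilon))$ line searches, even if its block has never been visited.
- We determine the limit of the inner mini-batch speed-up. For smooth outer functions and large $n$, the speed-up is linear up to batch size about $1/\epsilon$ and then stops.

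## 2 Related Work

**Two-way Partial AUC (TPAUC).** Zhu et al. (2022) introduced the formulation with private thresholds. Their method, SONX (Hu et al., 2023) and STACO2 all have bounds of order $n\epsilon^{-6}$ at constant batch sizes. Our results concern the class (1) for which STACO2 is analyzed.

**Compositional Optimization.** Without private coordinates, (1) is finite-sum coupled compositional optimization. Wang & Yang (2025) give upper and lower bounds in the convex case. Chen et al. (2025) obtain $\tilde O(n\epsilon^{-5})$ in the weakly convex case, with stationarity measured after smoothing the outer functions. For a single weakly convex function, $\epsilon^{-4}$ queries are necessary for deterministic (Li & Pan, 2026) and randomized algorithms (Liu, 2026). Smooth finite sums need $\Theta(n+\sqrt n\epsilon^{-2})$ queries (Fang et al., 2018; Peng et al., 2026). These non-convex lower bounds amount to at most a constant number of passes for large $n$.

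**Shared and Private Variables.** The same split appears in partially personalized federated learning. Hanzely et al. (2021) prove lower bounds for convex objectives, and Pillutla et al. (2022) analyze smooth non-convex ones. We know of no earlier guarantee below $\epsilon^{-2}$ passes for the general non-convex problem (1).

**Stationary Points in Low Dimension.** Following Vavasis (1993) and Bubeck & Mikulincer (2020), Hollender & Zampetakis (2023) showed that one smooth function on $\mathbb R^2$ has deterministic query complexity $\Theta(1/\epsilon)$. This is the closest earlier result. It does not give $n/\epsilon$ for (1), because the blocks share an axis and their derivatives along it may cancel. Their upper bound also deteriorates exponentially with dimension.

We borrow several tools. Unpredictable paths are due to Benjamini et al. (1998), and our multiscale drift follows Häggström & Mossel (1998). Bubeck & Mikulincer applied such paths to stationarity. Redrawing the suffix of a path goes back to Aaronson (2006) and also appears in arXiv:2612.42959. Our algorithm combines proximally guided steps (Davis & Grimmer, 2019) with the binary counter of Bentley & Saxe (1980).

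### 2.1 Notations and Definitions

Write $F_i=f_i\circ g_i$, $z=(u,s)$ and $\|z\|_n^2=\|u\|^2+\frac1n\|s\|^2$. A function is 1-weakly convex if adding $\frac12\|\cdot\|^2$ makes it convex. Define

$$
z^\dagger=\arg\min_{z'}\{F(z')+\|z'-z\|_n^2\},\qquad \mathcal G(z)=2\|z-z^\dagger\|_n .
$$

This is the Moreau-envelope measure bounded in the proof of Theorem 4.5 of Zhou et al., with $\gamma=1/2$. A random point $\hat z$ is an **$\epsilon$-solution** if $\mathbb E\,\mathcal G(\hat z)^2\le\epsilon^2$. We take $\epsilon\le1/2$. Tildes hide powers of $\log(1/\epsilon)$ and no dependence on $n$ or $d$.

## 3 Hidden Wells and Lazily Merged Proximal Steps

### 3.1 Hard Instance

Let $N=2^L\ge64$. For every dyadic interval $D\subset[0,N)$ of length $1,2,\dots,2^{L-1}$, draw an independent $\xi_D$ uniformly from $[0,1]$. Define a random path on $[0,N]$ by

$$
\nu(t)=1+\frac1L\sum_{D\ni t}\xi_D,\qquad X(\tau)=\int_0^\tau\min\{\tau-t,1\}\,\nu(t)\,dt.\tag{2}
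$$

Let the bump $\phi(x)$ equal $1$ for $|x|\le1$, equal $\cos^2(\pi(|x|-1)/2)$ for $1\le|x|\le2$, and vanish elsewhere. Let $\chi$ be the Huber function, with $\chi(0)=0$ and $\chi'(x)=\max\{-1,\min\{x,1\}\}$. With $a(\tau)=\cos^2(\pi\tau/(2N))$, put

$$
W_X(\tau,x)=\frac2N\chi(x)-(1-a(\tau))\,\phi(x)-a(\tau)\,\phi(x-X(\tau)).\tag{3}
$$

As $\tau$ runs through one period, a visible well at the origin deepens. Meanwhile a second well leaves the origin along $X$ and fills up. The instance has $d=1$ and uses independent paths $X_1,\dots,X_n$:

$$
f_i(y)=y,\qquad g_i(u,x)=\frac1{40}W_{X_i}(\tau_i(u),x),\qquad \tau_i(u)=\Big(u+\frac{iN}n\Big)\bmod N.\tag{4}
$$

A block resting in its visible well contributes a negative derivative in $u$. Only blocks in their hidden wells can balance it. The times $\tau_i(u)$ are evenly spread for every $u$, so most hidden wells are always far along their paths.

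### 3.2 Algorithm

Let $T=2^K$ be the smallest power of two with $T\ge16/\epsilon^2$. Set

$$
\delta=\frac{\epsilon^2}{16(K+2)},\qquad\theta=1+\frac1K,\qquad\mu_\ell=(2\theta)^{-\ell}.
$$

Given $r\in[\epsilon,1]$, define two penalties for each level $0\le\ell\le K$:

$$
Q_\ell(h)=[\mu_\ell h^2-2^\ell r^2]_+,\qquad P_\ell(h)=[\mu_\ell h^2/\theta-2^\ell r^2]_+.
$$

Since $(h+h')^2\le2h^2+2h'^2$ and $2\mu_{\ell+1}=\mu_\ell/\theta$, they satisfy

$$
Q_0(h)\le h^2,\qquad Q_{\ell+1}(h+h')\le P_\ell(h)+P_\ell(h')\le Q_\ell(h)+P_\ell(h').\tag{5}
$$

Thus two moves at one level can be replaced by one move at the next.

The algorithm uses two subroutines, both constructed in Appendix A.3. The first, $\mathrm{Shared}(u,s)$, reads $m=\tilde O(\epsilon^{-2})$ entries of $s$ and returns $u^+$ such that

$$
\mathbb E\,\Phi(u^+)\le\min\Phi+\delta,\qquad \Phi(v):=\|v-u\|^2+\frac1n\sum_i\min_x\{F_i(v,x)+(x-s_i)^2\}.\tag{6}
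$$

The second, $\mathrm{Move}_\ell(i,v,c)$, is a line search that returns $\hat x$ such that

$$
\mathbb E\,[F_i(v,\hat x)+P_\ell(\hat x-c)]\le\min_x\{F_i(v,x)+Q_\ell(x-c)\}+2^\ell\delta.\tag{7}
$$

Higher levels search farther, but they are used less often and may be less accurate.

**Algorithm 1: LAMP (Lazily Merged Proximal steps)**

A record consists of a level, a shared vector and a private vector. The two vectors in the top record of the stack form the current point $z_t$.

1. Start with the single record $(\infty,0,0)$. Draw $\bar t$ uniformly from $\{0,\dots,T-1\}$.
2. For $t=0,\dots,\bar t-1$:
   1. Compute $u^+=\mathrm{Shared}(z_t)$ and set $\ell=0$.
   2. While the top record has level $\ell$, remove it and increase $\ell$ by one.
   3. Let $c$ be the private vector now on top. Push $(\ell,u^+,s^+)$, where $s_i^+=\mathrm{Move}_\ell(i,u^+,c_i)$.
3. Read all entries of $z_{\bar t}$ and return it.

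Private vectors are evaluated lazily. An entry $s_i^+$ is computed and stored only when it is first read, which in turn reads $c_i$.

## 4 Analysis

### 4.1 Assumptions

We use the non-convex setting of Zhou et al., on unconstrained domains and with the problem constants normalized.

**Assumption 4.1.** Each $f_i$ is known, convex, non-decreasing and 1-Lipschitz. Each $g_i:\mathbb R^{d+1}\to\mathbb R$ is 1-Lipschitz and 1-weakly convex. Moreover, $F(0)-\inf F\le1$.

**Assumption 4.2.** A call $(i,u,x)$ returns unbiased estimates of $g_i(u,x)$ and of a fixed subgradient of $g_i$ at $(u,x)$. Each has mean squared error at most $\sigma^2\le1$. Calls use independent randomness.

An inner mini-batch of size $B$ gives $\sigma^2=O(1/B)$. One STACO2 iteration with $S$ sampled blocks makes $O(S)$ calls.

### 4.2 Lower Bound

**Theorem 4.3.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $n\ge96$, $\epsilon\le\epsilon_0$ and $\sigma\in[0,1]$. Suppose a randomized algorithm returns an $\epsilon$-solution whenever Assumptions 4.1 and 4.2 hold. Then on some instance its expected number of calls is at least

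$$
c\,n\left(\frac1{\epsilon\log^2(1/\epsilon)}+\frac{\sigma^2}{\epsilon^2}\right).
$$

The instance has $d=1$, identity outer functions and 1-Lipschitz gradients $\nabla g_i$.

**Remark.** Appendix A.2 gives the proof. The first term is the main one, and the second follows from a standard testing argument. Adding $1$ to every $g_i$ makes it positive, so the theorem also holds with hinge outer functions.

### 4.3 Upper Bound

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, LAMP returns an $\epsilon$-solution. Its number of calls is bounded as follows.

(a) If $\sigma=0$ and $r=\epsilon$, it is
$$\tilde O\big(n\epsilon^{-1}+\sqrt n\,\epsilon^{-3}+\epsilon^{-4}\big).$$
If every $g_i(u,\cdot)$ is also known to be convex, it is $\tilde O(n+\epsilon^{-4})$.

(b) If every $f_i$ has a 1-Lipschitz derivative and $r=\epsilon$, it is
$$\tilde O\big((n+\epsilon^{-4})(\epsilon^{-1}+\sigma^2\epsilon^{-2})\big).$$

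(c) In general, with $r=\epsilon^{2/3}$, it is
$$\tilde O\big((n+\epsilon^{-4})(\epsilon^{-4/3}+\sigma^2\epsilon^{-8/3})+\sigma^2\epsilon^{-8}\big).$$

**Remark.** Appendix A.3 gives the proof. Parts (a) and (b) match Theorem 4.3 up to logarithms for $n\ge\epsilon^{-4}$, in every dimension.

Part (a) is also optimal up to logarithms for $n\le\epsilon^{-2}$ in high dimension. Liu (2026, Theorem 1) shows that, for small $\epsilon$ and large $d$, any randomized algorithm making at most $c\epsilon^{-4}$ queries has $\mathcal G>\epsilon$ with probability at least $3/4$ on some 1-Lipschitz, 1-weakly convex function of $u$ with gap at most one. Taking every $g_i$ to be this function gives an $\Omega(\epsilon^{-4})$ bound for (1). Between the two ranges of $n$, the bounds differ by a factor of at most $\tilde O(\epsilon^{-1/2})$.

The second statement in (a) shows that the $1/\epsilon$ passes come from non-convexity in the private coordinate. TPAUC inner functions are convex in their thresholds, so Theorem 4.3 is not a lower bound for the TPAUC loss itself. It limits every analysis that uses only the assumptions made for STACO2.

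Part (c) does not match Theorem 4.3. The gap closes if the proximal step is clipped in the private coordinates. Define

$$
\mathcal C(z)=F(z)-\min\{F(z')+\|z'-z\|_n^2:\ \|s'-s\|_\infty\le\epsilon\}.
$$

On smooth instances, this criterion controls the mean absolute private derivative, whereas $\mathcal G$ controls its root mean square.

**Theorem 4.5.** Under Assumptions 4.1 and 4.2, for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-6}$, the optimal number of calls for achieving $\mathbb E\,\mathcal C(\hat z)\le\epsilon^2$ is $\tilde\Theta(n(\epsilon^{-1}+\sigma^2\epsilon^{-2}))$.

**Remark.** Appendix A.4 gives the proof. No smoothness of $f_i$ or $g_i$ is required.

## 5 Conclusion

With an exact oracle and many blocks, the $\epsilon^{-4}$ passes in the guarantee for STACO2 can be reduced to $\tilde O(1/\epsilon)$ and no further. With smooth outer functions, noise adds $\tilde\Theta(\sigma^2/\epsilon^2)$ passes.

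Two questions remain open. One is the exact-oracle complexity for $\epsilon^{-2}<n<\epsilon^{-4}$. The other is the optimal exponent under $\mathcal G$ for non-smooth outer functions with constant noise and large $n$. The previous bound was $6$, and we place it between $2$ and $8/3$.

## A Proof

### A.1 Preliminary Lemmas

For differentiable instances with $d=1$ and identity outer functions, define the residual

$$
\mathcal R(z)=|\partial_uF(z)|+\frac1n\sum_i|\partial_xg_i(u,s_i)|.
$$

**Lemma A.1.** Under Assumption 4.1, each $F_i$ is 1-Lipschitz and 1-weakly convex, and

$$
\min_{z'}\{F(z')+\|z'-z\|_n^2\}\le F(z)-\mathcal G(z)^2/8.\tag{8}
$$

If $d=1$, each $f_i$ is the identity and each $\nabla g_i$ is 1-Lipschitz, then $\mathcal R\le3\mathcal G$ and $\epsilon\mathcal R\le\mathcal C+3\epsilon^2$.

*Proof.* The Lipschitz bound follows by composition. Weak convexity follows from $F_i=\sup_{y\in[0,1]}\{yg_i-f_i^*(y)\}$. Hence the proximal objective is 1-strongly convex in $\|\cdot\|_n$, which gives (8).

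In the smooth case, the gradient for the inner product of $\|\cdot\|_n$ is $\nabla F=(\partial_uF,(\partial_xg_i)_i)$. It is 1-Lipschitz in that norm by Jensen's inequality. Since $\nabla F(z^\dagger)=2(z-z^\dagger)$, we get $\|\nabla F(z)\|_n\le\frac32\mathcal G(z)$. Thus $\mathcal R\le\sqrt2\|\nabla F\|_n\le3\mathcal G$.

Finally, move every coordinate by $\epsilon$ against the sign of its derivative. The resulting $z'$ has $\|z'-z\|_n^2\le2\epsilon^2$ and $F(z')\le F(z)-\epsilon\mathcal R(z)+\epsilon^2$. ∎

**Lemma A.2 (standard).** For $\zeta>0$ and $\beta\in(0,1)$, $O((1+\sigma^2/\zeta^2)\log(2/\beta))$ calls estimate the value or subgradient at a point within $\zeta$, with probability at least $1-\beta$.

*Proof.* A mean of $1+\lceil36\sigma^2/\zeta^2\rceil$ replies is within $\zeta/3$ of the target with probability at least $3/4$. Among $O(\log(2/\beta))$ independent means, more than half are this accurate with probability at least $1-\beta$. On that event some mean lies within $2\zeta/3$ of more than half of the means, and any such mean is within $\zeta$ of the target. ∎

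**Lemma A.3.** Consider $\psi=g_i(v,\cdot)$ on an interval of length $\Lambda$. Suppose $\Lambda$, $1/\zeta$ and $1/\beta$ are at most polynomial in $1/\epsilon$.

(a) If $\sigma=0$, a $\zeta$-minimizer of $\psi$ can be found with $\tilde O(1+\Lambda/\sqrt\zeta)$ calls. If $\psi$ is also convex, $\tilde O(1)$ calls suffice.

(b) With $\tilde O(1+\Lambda/\zeta+\sigma^2\Lambda^2/\zeta^2)$ calls, one can construct a step function $\hat\psi$ such that $\sup(\hat\psi-\psi)-\inf(\hat\psi-\psi)\le\zeta$ with probability at least $1-\beta$. On that event, a minimizer of $\hat\psi$ is a $\zeta$-minimizer of $\psi$.

*Proof.* (a) Split the interval into cells of length at most $\sqrt\zeta$. On a cell with midpoint $x_0$, the function $\psi(x)+(x-x_0)^2/2$ is convex and exceeds $\psi$ by at most $\zeta/8$. Bisection on the sign of its subgradient locates a minimizer within distance $\zeta/2$. Return the best of these points. If $\psi$ is convex, bisect the whole interval.

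(b) First let $\Lambda\le1$. Let $p(x)$ be the last component of the oracle's mean subgradient. Then $|p|\le1$ and $p(x)+x$ is non-decreasing, so $p$ has total variation at most $4$. Also $\psi'=p$ almost everywhere.

Use $k$ equal cells and form the partial left Riemann sums of the noisy derivatives. At each grid point, the sum estimates the increment of $\psi$ from the left endpoint. Its bias is at most $4\Lambda/k$ and its variance is at most $\sigma^2\Lambda^2/k$. Take pointwise medians over $O(\log(2k/\beta))$ repetitions and extend them as constants over the cells, which adds error at most $\Lambda/k$. With $k=O(1+\Lambda/\zeta+\sigma^2\Lambda^2/\zeta^2)$, all increments have error at most $\zeta/4$ with probability at least $1-\beta$.

If $\Lambda>1$ and $\zeta\le1$, do this on $\lceil\Lambda\rceil$ pieces of length at most one. Estimate $\psi$ within $\zeta/4$ at the left endpoint of each piece by Lemma A.2, and take a union bound. The total cost is $\tilde O(\Lambda/\zeta+\sigma^2\Lambda/\zeta^2)$.

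If $\zeta>1$, estimate values within $\zeta/4$ on a grid of spacing $\zeta/4$. Each costs $\tilde O(1)$ calls because $\sigma\le1$. ∎

### A.2 Lower Bound

In the instance (4), the *time* of a call $(i,u,x)$ is $\tau_i(u)$. The call is a *hit* if $|x-X_i(\tau_i(u))|\le2$. Write

$$
b(\tau)=-a'(\tau)=\frac\pi{2N}\sin\frac{\pi\tau}N\in[0,2/N].
$$

From (2), $X'(\tau)=\int_{[\tau-1]_+}^\tau\nu(t)\,dt$ with $1\le\nu\le2$. Therefore

$$
X(0)=X'(0)=0,\quad0\le X'\le2,\quad X'\text{ is 2-Lipschitz},\quad X(\tau)\ge\tau-\tfrac12.\tag{9}
$$

**Lemma A.4.** The instance (4) satisfies Assumption 4.1, and each $\nabla g_i$ is 1-Lipschitz. Moreover,

$$
\partial_\tau W_X-2|\partial_xW_X|\le-b(\tau)+\frac{12}N\,\mathbf 1\{|x-X(\tau)|\le2\}.\tag{10}
$$

*Proof.* Differentiating (3) gives

$$
\begin{aligned}
\partial_\tau W_X&=-b\phi(x)+b\phi(x-X)+aX'\phi'(x-X),\\
\partial_xW_X&=\tfrac2N\chi'(x)-(1-a)\phi'(x)-a\phi'(x-X).
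\end{aligned}
$$

At both $\tau=0$ and $\tau=N$ we have $W_X=\frac2N\chi-\phi$ and $\partial_\tau W_X=0$. The periodic extension is therefore continuously differentiable.

We have $|\phi'|\le2$, and $\phi'$ is 5-Lipschitz. By (9), $\|\nabla W_X\|\le7$. The function $\partial_\tau W_X$ is 25-Lipschitz in $\tau$ and 11-Lipschitz in $x$. The function $\partial_xW_X$ is 11-Lipschitz in $\tau$ and 6-Lipschitz in $x$. So $\nabla W_X$ is 40-Lipschitz. Since $W_X\ge-1$ and $W_X(\tau,0)\le0$, the initial gap is at most $1/40$.

To prove (10), first suppose $|x-X|>2$. Then $\partial_\tau W_X=-b\phi(x)$, which settles the case $|x|\le1$. If $|x|>1$, then $-\phi'(x)$ is zero or has the sign of $x$. Thus $|\partial_xW_X|\ge2/N\ge b$, while $\partial_\tau W_X\le0$.

Now suppose $|x-X|\le2$. If $\phi'(x)\ne0$, then $X\le4$. By (9), this gives $\tau\le9/2$ and $1-a\le(9\pi/(4N))^2\le1/N$. So $(1-a)|\phi'(x)|\le2/N$ in either case, and

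$$
|a\phi'(x-X)|\le|\partial_xW_X|+4/N.
$$

It follows that $\partial_\tau W_X-2|\partial_xW_X|\le b+8/N\le-b+12/N$. ∎

Treat the output $(\hat u,\hat s)$ as $n$ additional calls $(i,\hat u,\hat s_i)$. Let $\Pi_i$ be the largest time of a hit on block $i$, or zero if there is none. Put $\Pi=\sum_i\Pi_i$.

**Lemma A.5.** If $n\ge96$ and $\mathcal R(\hat z)\le1/(1000N)$, then $\Pi\ge nN/10^4$.

*Proof.* The times $\tau_i(\hat u)$ have spacing $N/n$. At least $n/3$ of them lie in $[N/4,3N/4]$, where $b\ge1/N$. Suppose $k$ of the output calls are hits. Averaging (10) over the blocks gives

$$
-80\,\mathcal R(\hat z)\le-\frac1{3N}+\frac{12k}{nN}.
$$

Thus $k\ge n/48\ge2$. Any $k$ of these times have sum at least $\frac Nn\cdot\frac{k(k-1)}2\ge\frac{Nk^2}{4n}\ge nN/10^4$. ∎

**Lemma A.6.** Let $q$ be the number of exact calls made by an algorithm on the random instance (4). Then $\mathbb E\,\Pi\le46L^2(\mathbb E q+n)$.

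*Proof.* Assume $\mathbb Eq<\infty$. Independently of the paths and the algorithm's seed, draw $I$ uniformly from $\{1,\dots,n\}$ and $J$ uniformly from $\{0,\dots,N-1\}$. Form a second instance by redrawing the variables $\xi_D$ of block $I$ with $D\subset[J,N)$. Call the new path $Y$. Given $(I,J)$, the two instances are exchangeable, and $Y=X_I$ on $[0,J]$.

*Step 1: A fixed call rarely hits $Y$.* Suppose $y=\tau-J\ge2$. The interval $[J,\tau]$ contains a redrawn dyadic interval $D$ with $|D|>y/4$. The coefficient of $\xi_D$ in (2) is at least $|D|/(2L)\ge y/(8L)$. Conditioning on all other variables shows that, for every $x$,

$$
\Pr\big(|x-Y(\tau)|\le2\ \big|\ X_1,\dots,X_n,I,J\big)\le32L/y.
$$

Fix the original instance and the seed. This fixes the original run. Consider one of its calls, at time $\tau$. The probability that it is on block $I$, has $\tau\ge J$, and hits $Y$ is at most

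$$
\frac1{nN}\Big(2+\sum_{k=2}^{N}\frac{32L}k\Big)\le\frac{23L^2}{nN}.\tag{11}
$$

*Step 2: Coupling the runs.* Run the algorithm on both instances with the same seed. Say that a call is *special* if it is on block $I$, has time at least $J$, and hits $X_I$ or $Y$. Every other call receives the same reply in both instances. The runs therefore make the same calls up to and including the first special one.

Let $A_X$ be the event that a first special call exists and hits $X_I$. Define $A_Y$ likewise. Exchangeability gives $\Pr(A_X)=\Pr(A_Y)$. On $A_Y$, the original run contains a call of the kind counted in (11). Hence

$$
\Pr(A_X\cup A_Y)\le2\Pr(A_Y)\le\frac{46L^2(\mathbb Eq+n)}{nN}.
$$

If $J<\Pi_I$, the original run contains a special call. That event has probability at least $\mathbb E\,\Pi/(nN)$. ∎

#### A.2.1 Proof of Theorem 4.3

By Lemma A.1, the output satisfies $\mathbb E\,\mathcal R(\hat z)\le4\epsilon$ on both families below. We use only this property of the output.

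*The first term.* An exact oracle is admissible for every $\sigma$. Use (4), with $N$ the largest power of two not exceeding $1/(8000\epsilon)$. For small $\epsilon_0$ we have $N\ge64$. By Markov's inequality, $\mathcal R(\hat z)\le8\epsilon\le1/(1000N)$ with probability at least $1/2$. Lemmas A.5 and A.6 give

$$
\frac{nN}{2\cdot10^4}\le46L^2(\mathbb Eq+n).
$$

For small $\epsilon_0$, this implies $\mathbb Eq=\Omega(n/(\epsilon\log^2(1/\epsilon)))$. Some fixed choice of paths has at least this expected cost.

*The second term.* Let $\sigma>0$, $\lambda=16\epsilon$ and $g_i(u,x)=\chi(x-\lambda\omega_i)$, with independent uniform signs $\omega_i$. Add independent $\mathcal N(0,\sigma^2)$ noise to the value and to the $x$-derivative.

If $\omega_i\hat s_i\le0$, then $|\partial_xg_i|\ge\lambda$ at the output. The signs of $\hat s$ therefore recover $\omega$ with average error probability at most $1/4$.

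Flipping $\omega_i$ changes each of the two means by at most $2\lambda$. Each call to block $i$ thus contributes at most $4\lambda^2/\sigma^2$ to the KL divergence between transcripts, in either direction. Let $q_i$ count these calls. Let $\mathrm{TV}_i$ be the total variation distance between the two transcript laws, given the other signs $\omega_{-i}$. The chain rule and Pinsker's inequality give

$$
\mathrm{TV}_i^2\le\frac{2\lambda^2}{\sigma^2}\,\mathbb E[q_i\mid\omega_{-i}].
$$

The conditional error probability is at least $(1-\mathrm{TV}_i)/2$, so the average of $\mathrm{TV}_i$ is at least $1/2$. Jensen's inequality yields $\mathbb Eq\ge n\sigma^2/(8\lambda^2)$.

The larger of the two lower bounds is at least half their sum. ∎

### A.3 Upper Bound

We first construct the two subroutines. Cases (a), (b) and (c) refer to Theorem 4.4.

**Lemma A.7.** The guarantee (6) can be achieved by reading $m=\tilde O(\epsilon^{-2})$ entries of $s$. The number of calls per entry is $\tilde O(1+\sigma^2\epsilon^{-4})$ in general and $\tilde O(1+\sigma^2\epsilon^{-2})$ in case (b).

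*Proof.* Put

$$
\Gamma_i(v,x)=F_i(v,x)+\|v-u\|^2+(x-s_i)^2,\qquad\Phi_i(v)=\min_x\Gamma_i(v,x).
$$

Each $\Phi_i$ is convex and $\Phi=\frac1n\sum_i\Phi_i$. The function $\Phi_i(v)-\|v-u\|^2$ is 1-Lipschitz. So $\Phi$ has a minimizer $v^*$ in $U=\{v:\|v-u\|\le1\}$, and each $\Phi_i$ is 3-Lipschitz on $U$. Set $\eta=\delta/14$.

*Step 1: An approximate subgradient of $\Gamma_i$.* At $p=(v,x)$, use Lemma A.2 to obtain a value $\hat g$ within $\eta$ and a subgradient $\hat w$ within $\sqrt\eta/2$. Project $\hat w$ onto the unit ball and choose $y\in\partial f_i(\hat g)\subset[0,1]$. Convexity of $f_i$ and weak convexity of $g_i$ give, for every $p'$,

$$
F_i(p')\ge F_i(p)-2\eta+\langle y\hat w,p'-p\rangle-\sqrt\eta\,\|p'-p\|-\tfrac12\|p'-p\|^2.
$$

In case (b), value accuracy $\sqrt\eta/2$ suffices for this inequality, because $y\hat w$ is then within $\sqrt\eta$ of a subgradient of $F_i$.

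Set $(A,\alpha)=y\hat w+2(v-u,x-s_i)$. Using $\sqrt\eta\,t\le\eta+t^2/4$, we get

$$
\Gamma_i(v',x')\ge\Phi_i(v)+\langle A,v'-v\rangle+\alpha(x'-x)+\tfrac14\|v'-v\|^2-3\eta.\tag{12}
$$

*Step 2: Eliminating $x$.* For $v\in U$ and $|x-s_i|\le1$, we have $\|A\|\le3$ and $|\alpha|\le3$. Also $\alpha<0$ at $x=s_i-1$ and $\alpha>0$ at $x=s_i+1$. Bisection gives two points at distance at most $\eta$ with slopes $\alpha_-<0\le\alpha_+$.

Combine their inequalities (12) with the convex weights that cancel $\alpha_-$ and $\alpha_+$. Let $\bar A$ be the same combination of the two vectors $A$. Minimizing over $x'$ gives

$$
\Phi_i(v')\ge\Phi_i(v)+\langle\bar A,v'-v\rangle+\tfrac14\|v'-v\|^2-6\eta.\tag{13}
$$

If an estimate fails, (13) still holds on $U$ with $13$ in place of $6\eta$. We make the total failure probability of one bisection at most $\eta/13$. The expected error in (13) is then at most $7\eta$.

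*Step 3: Subgradient descent.* Start at $v_1=u$. At step $k$, draw a uniform block, compute $\bar A_k$ at $v_k$, and project $v_k-\frac2k\bar A_k$ onto $U$ to obtain $v_{k+1}$. With $d_k=\|v_k-v^*\|$,

$$
\langle\bar A_k,v_k-v^*\rangle-\tfrac14d_k^2\le\tfrac{k-1}4d_k^2-\tfrac k4d_{k+1}^2+\tfrac9k.
$$

Sum over $k\le m$ and use (13). The average $u^+$ of $v_1,\dots,v_m$ satisfies

$$
\mathbb E\,\Phi(u^+)-\min\Phi\le9(1+\ln m)/m+7\eta.
$$

This is at most $\delta$ for some $m=\tilde O(\epsilon^{-2})$. ∎

**Lemma A.8.** The guarantee (7) can be achieved with $\tilde O(M_\ell)$ calls, where

$$
M_\ell=\begin{cases}
2^{\ell/2}&\text{in case (a)},\\
1&\text{in case (a) with every }g_i(u,\cdot)\text{ convex},\\
\epsilon^{-1}+\sigma^2\epsilon^{-2}&\text{in case (b)},\\
r\epsilon^{-2}+\sigma^2r^2\epsilon^{-4}+\sigma^2r^{-4}&\text{in general}.
\end{cases}
$$

*Proof.* Write $\psi=g_i(v,\cdot)$ and $\varphi=f_i\circ\psi$. Since $f_i$ is non-decreasing and 1-Lipschitz, a $\zeta$-minimizer of $\psi$ on an interval is also one of $\varphi$.

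Let $x^*$ attain the minimum in (7). Comparing it with $c$ gives $Q_\ell(x^*-c)\le|x^*-c|$. Since $2^{-\ell}/3\le\mu_\ell\le2^{-\ell}$ and $r\le1$, it follows that $|x^*-c|\le4\cdot2^\ell$.

*Step 1: Candidates.* Define

$$
R_0=\theta^{(\ell+1)/2}\,2^\ell r,\qquad R_j=\theta^{j/4}R_0,
$$

stopping at the first radius that is at least $4\cdot2^\ell$. Then $2^\ell r\le R_0\le2^{\ell+1}r$ and $P_\ell(R_0)=0$. There are $O(K^2)$ radii, all at most $5\cdot2^\ell$. Put

$$
\zeta_0=2^\ell\delta/2,\qquad\zeta_j=\mu_\ell R_j^2/(15K)\quad(j\ge1).
$$

Use Lemma A.3 to find a $\zeta_j$-minimizer $x_j$ of $\psi$ on $[c-R_j,c+R_j]$. For $j\ge1$, obtain an estimate $\Delta_j$ of $\varphi(x_j)-\varphi(x_0)$ within $\zeta_j$, as described in Step 3. Give $x_0$ the score $0$, and give $x_j$ the score $\Delta_j+\zeta_j+P_\ell(R_j)$. Return a candidate $\hat x$ of least score.

*Step 2: Accuracy.* Suppose all estimates succeed. The score of any candidate $x$ is at least $\varphi(x)-\varphi(x_0)+P_\ell(x-c)$. If $|x^*-c|\le R_0$, comparison with the score of $x_0$ gives

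$$
\varphi(\hat x)+P_\ell(\hat x-c)\le\varphi(x_0)\le\varphi(x^*)+\zeta_0.
$$

Otherwise $R_{j-1}<|x^*-c|\le R_j$ for some $j\ge1$, and

$$
Q_\ell(x^*-c)-P_\ell(R_j)\ge\mu_\ell R_j^2(\theta^{-1/2}-\theta^{-1})\ge\frac{\mu_\ell R_j^2}{5K}=3\zeta_j.
$$

Comparison with the score of $x_j$ now gives

$$
\varphi(\hat x)+P_\ell(\hat x-c)\le\varphi(x_j)+P_\ell(R_j)+2\zeta_j\le\varphi(x^*)+Q_\ell(x^*-c).
$$

If an estimate fails, we still have $|\hat x-c|\le5\cdot2^\ell$. The excess over the minimum in (7) is then at most $34\cdot2^\ell$. A total failure probability of at most $\delta/68$ therefore gives (7).

*Step 3: Cost.* In case (a), each $\Delta_j$ is computed exactly, and $R_j/\sqrt{\zeta_j}=\tilde O(2^{\ell/2})$ for all $j\ge0$. Lemma A.3(a) gives the first two bounds.

For any $r\in[\epsilon,1]$, we have $R_0/\zeta_0=\tilde O(r/\epsilon^2)$. For $j\ge1$, we have $R_j/\zeta_j\le45K/r\le45Kr/\epsilon^2$. By Lemma A.3(b), finding the candidates costs $\tilde O(r\epsilon^{-2}+\sigma^2r^2\epsilon^{-4})$.

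For general $f_i$, obtain $\Delta_j$ by estimating $\psi(x_j)$ and $\psi(x_0)$ within $\zeta_j/2$ and applying $f_i$. Since $\zeta_j\ge r^2/(15K)$, this costs $\tilde O(1+\sigma^2r^{-4})$.

In case (b), let $e=\psi(x_j)-\psi(x_0)$, so that $|e|\le2R_j$. Obtain $\hat e$ within $\zeta_j/2$ of $e$ by Lemma A.3(b). Obtain $\hat g$ within $\zeta_j/(4R_j)$ of $\psi(x_0)$ by Lemma A.2. The map $y\mapsto f_i(y+e)-f_i(y)$ is $|e|$-Lipschitz. Hence $\Delta_j=f_i(\hat g+\hat e)-f_i(\hat g)$ has error at most $\zeta_j$. With $r=\epsilon$, both estimates cost $\tilde O(\epsilon^{-1}+\sigma^2\epsilon^{-2})$. ∎

#### A.3.1 Proof of Theorem 4.4

*Step 1: Descent.* Give each entry of each record its own random seed, including its oracle noise. Lazy evaluation then produces the same values as evaluating every entry when its record is created. We analyze the latter process for all $T$ iterations.

The *displacement* of a record is its private vector minus that of the record beneath it. Define

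$$
\Psi_t=F(z_t)+\sum_{\text{non-base records}}\frac1n\sum_iP_{\text{level}}(\text{displacement}_i).
$$

Then $\Psi_0=F(0)$ and $\Psi_T\ge\inf F$.

Let $z_t=(u,s)$, and suppose iteration $t$ creates a record of level $\ell$. It removes records of levels $0,\dots,\ell-1$, with displacements $h^0,\dots,h^{\ell-1}$. Thus $s-c=\sum_{k<\ell}h^k$. Repeated use of (5) gives, for every $x$,

$$
Q_\ell(x-c_i)\le(x-s_i)^2+\sum_{k<\ell}P_k(h_i^k).
$$

Insert this into (7) and average over $i$. The last sum is exactly the contribution of the removed records to $\Psi_t$. Conditional on the past and on $u^+$, we obtain

$$
\mathbb E\,\Psi_{t+1}\le\Psi_t-F(z_t)+\Phi(u^+)+2^\ell\delta.
$$

Now $\min\Phi$ is the left side of (8) at $z=z_t$. So (6) and (8) imply

$$
\mathbb E\,\Psi_{t+1}\le\mathbb E\,\Psi_t-\tfrac18\mathbb E\,\mathcal G(z_t)^2+(1+2^\ell)\delta.\tag{14}
$$

The finite levels on the stack at time $t$ are the positions of the ones in the binary expansion of $t$. At most $T/2^\ell$ records of level $\ell$ are therefore created. Summing (14) gives

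$$
\mathbb E\,\mathcal G(z_{\bar t})^2\le8/T+8(K+2)\delta\le\epsilon^2.
$$

*Step 2: Counting calls.* A record of level $\ell$ stays on the stack for at most $2^\ell$ executions of Shared. Before the output is read, at most $\min\{n,2^\ell m\}$ of its entries are evaluated. Reading the output evaluates at most $n$ entries per level. The total cost of Move is thus

$$
\tilde O\left(\sum_{\ell=0}^KM_\ell\Big[n+\frac T{2^\ell}\min\{n,2^\ell m\}\Big]\right).\tag{15}
$$

When $M_\ell=2^{\ell/2}$, use $\min\{n,2^\ell m\}\le\sqrt{2^\ell nm}$. Then (15) is

$$
\tilde O(n\sqrt T+T\sqrt{nm})=\tilde O(n\epsilon^{-1}+\sqrt n\,\epsilon^{-3}).
$$

In the other cases, $M_\ell=M$ does not depend on $\ell$, and (15) is $\tilde O((n+Tm)M)$ with $Tm=\tilde O(\epsilon^{-4})$. For $r=\epsilon^{2/3}$, the general bound is $M=O(\epsilon^{-4/3}+\sigma^2\epsilon^{-8/3})$.

Finally, Shared costs at most $Tm$ times the per-entry bound of Lemma A.7. Adding this proves (a), (b) and (c). ∎

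### A.4 Proof of Theorem 4.5

*Lower bound.* By Lemma A.1, $\mathbb E\,\mathcal C\le\epsilon^2$ implies $\mathbb E\,\mathcal R\le4\epsilon$ on the hard instances. The proof in Appendix A.2.1 applies unchanged.

*Upper bound.* We make three changes to LAMP.

First, let $P_\ell=Q_\ell$ be zero on $[-2^\ell\epsilon,2^\ell\epsilon]$ and infinite elsewhere. The merging inequality in (5) still holds, and $Q_0(h)\le h^2$ holds for $|h|\le\epsilon$.

Second, let Move return a $(2^\ell\delta/2)$-minimizer of $g_i(v,\cdot)$ on $[c-2^\ell\epsilon,c+2^\ell\epsilon]$, with failure probability at most $\delta/4$. This gives (7), because $f_i$ is non-decreasing and 1-Lipschitz. By Lemma A.3(b), it costs $\tilde O(\epsilon^{-1}+\sigma^2\epsilon^{-2})$ calls.

Third, restrict the minimum in (6) to $|x-s_i|\le\epsilon$, and bisect on that interval in Lemma A.7. If $\alpha\ge0$ at the left endpoint or $\alpha\le0$ at the right endpoint, use that endpoint's vector $A$ without bisecting. The term $\alpha(x'-x)$ in (12) is then non-negative for every feasible $x'$, so (13) still holds.

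With these changes, $\min\Phi=F(z_t)-\mathcal C(z_t)$. Hence (14) holds with $\mathcal C$ in place of $\mathcal G^2/8$, and $\mathbb E\,\mathcal C(z_{\bar t})\le\epsilon^2/8$. By (15) and Lemma A.7, the number of calls is

$$
\tilde O\big((n+\epsilon^{-4})(\epsilon^{-1}+\sigma^2\epsilon^{-2})+\sigma^2\epsilon^{-8}\big).
$$

For $n\ge\epsilon^{-6}$, this is $\tilde O(n(\epsilon^{-1}+\sigma^2\epsilon^{-2}))$. ∎
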